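# On the exactness of the lower order penalty function for pointwise inequality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** When an inequality constraint is imposed at every point of a domain, its Lagrange multiplier is often a singular measure, and the integral $l_1$ penalty function is not exact. We give a necessary and sufficient condition for the penalty function of order $v\in(0,1)$ to be exact. The condition compares, on balls, the mass of the multiplier with the volume of the set where the constraint is nearly active. We assume that the Lagrangian grows quadratically in the Sobolev norm $H^s$, where $0<s\le 2$ and $v\ne 2-s$, that the multiplier has compact support in the domain, and that the slack has elliptic regularity. No maximum principle is needed. The result covers, for all $v$ and in every dimension, plate obstacle problems and linear-quadratic state constrained elliptic control problems with smooth coefficients and obstacles, bounded loads and interior contact. For these problems, some order is exact if and only if the solution is of class $C^{2,\alpha}$ near the support of the multiplier for some $\alpha>0$. The ball condition also decides whether their smoothed penalty problems recover the solution with a bounded penalty parameter. Four explicit plate problems are shown to have largest exact orders $2/3$, $1/2$, $2/5$ and $3/10$.

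**Keywords** exact penalty function, lower order penalty function, smoothing, state constraint, obstacle problem, trace inequality

**Mathematics Subject Classification** 90C30, 90C48, 49J40, 49M37

## 0 Introduction

Let $\Omega\subset R^n$ be bounded and open. We study the problem

$$[P]\qquad \min f(u),\quad \text{s.t. } g(u)(x)\le 0\ \text{ for a.e. } x\in\Omega,\quad u\in X,$$

which has one constraint for each point of $\Omega$. With $t^+=\max\{0,t\}$, its penalty function of order $v$ is

$$\varphi_{q,v}(u)=f(u)+q\int_\Omega (g(u)^+)^v\,dx. \tag{0.1}$$

We call the order $v$ *exact* if a solution $u^*$ of [P] minimizes $\varphi_{q,v}$ on $X$ for some $q>0$. For every larger $q$, the minimizers of $\varphi_{q,v}$ are then precisely the solutions of [P].

For finitely many constraints, the case $v=1$ goes back to Zangwill [1]. Orders below one can be exact under weaker hypotheses, or with smaller parameters [2-4]. The order $1/2$ was smoothed in [4,5], and Lian [6] extended the smoothing to all $v\in(0,1)$. Under the hypotheses of [6], which include the second order sufficient condition, every such order is exact. That theory therefore does not say which order a given problem requires.

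For [P] the choice matters. The $l_1$ penalty function is exact for obstacle problems with bounded multipliers, see [7]. But the multiplier of a state constraint [8], or of an obstacle for an elastic plate [9], is in general only a measure. The known remedies change the form of the penalty. Dolgopolik [10] uses the supremum norm, or an $L^p$ norm when the multiplier has the dual integrability. For semi-infinite programs, Conn and Gould [11] normalize the integral by the volume of the violated set.

In this paper we keep the form (0.1) and determine the exact orders of each individual problem. Let $\mu$ be the multiplier and $z=-g(u^*)$ the slack. For the fourth order problems defined in Section 1, the order $v$ is exact if and only if there is a $K$ such that

$$\mu(B(x,r))\le K\,T^{v-1}\,\big|\{z<T\}\cap B(x,2r)\big|,\qquad T=r^{4-n}\mu(B(x,r)),$$

for all small balls centred on the support of $\mu$. This takes the place of the classical requirement $q\ge\|\mu\|_\infty$. It can hold for singular measures, and it cannot be expressed through $\mu$ alone.

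The closest earlier result known to us is Maz'ya's theorem that $\int w^2d\mu\le C\|\nabla w\|_2^{2p}\|w\|_2^{2-2p}$ holds if and only if $\mu(B(x,r))\le C'r^{n-2p}$. It is recalled, and extended to distributions, in [12]. The idea of testing on balls comes from there. The inequality needed here is different in two ways. Its last term is concave and sees $w$ only where $w>z$, and this set may be very thin. Also, truncation is not available in $H^2$. We show that on the relevant scale the nearly active set contains a ball or a slab, and we replace truncation by second differences along that set.

Section 1 contains the characterization. Section 2 applies it to a smoothing method with a fixed penalty parameter. Section 3 computes the exact orders of several problems and shows that the restriction on $s$ cannot simply be dropped.

## 1 Exactness of the lower order penalty function

Fix $0<s\le2$ and $v\in(0,1)$. We write $\|\cdot\|_s$ for the norm of $H^s(R^n)$, $B(x,r)$ for closed balls and $|E|$ for Lebesgue measure. The letters $c,C$ denote positive constants that may depend on the problem and on $v$, but not on points, radii or test functions.

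Let $X$ be a set, $f:X\to R$ and $g:X\to H^s_{loc}(\Omega)$. Let $u^*$ be feasible and $z=-g(u^*)$. Let $\mu\in H^{-s}(R^n)$ be a nonnegative measure with compact support $S\subset\Omega$ and $\langle\mu,z\rangle=0$. Put

$$L(u)=f(u)+\langle\mu,g(u)\rangle .$$

Fix an open set $U$ with $S\subset U\Subset\Omega$, a function $\chi\in C_c^\infty(\Omega)$ equal to $1$ on $U$, and $\bar r=2^{-k_0}\le1$ such that $B(x,2\bar r)\subset U$ for $x\in S$.

**Assumption 1** *There are $c_0,C_0>0$ with the following properties.*

*(a) $L(u)-L(u^*)\ge c_0\|\chi(g(u)-g(u^*))\|_s^2$ for all $u\in X$.*

*(b) For every $\phi\in C_c^\infty(U)$ with $\|\phi\|_s\le c_0$ there is $u\in X$ such that $g(u)=g(u^*)+\phi$ and $L(u)-L(u^*)\le C_0\|\phi\|_s^2$.*

Part (a) plays the role of the second order sufficient condition, and implies that $u^*$ solves [P]. Convexity is not required. Taking $X$ to be a neighbourhood of $u^*$ gives local statements.

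**Assumption 2** *In $U$ we have $z=\Psi(\mu+\nu)+\zeta$, where $\Psi$ is a pseudodifferential operator with symbol in $S^{-2s}_{1,0}(R^n)$, $\nu\in L^\infty(R^n)$ has compact support, and $\zeta\in C^\infty(U)$.*

The main instance is the following. We call [P] a *fourth order problem* if $X$ is a closed subspace of $H^2(\Omega)$ containing $C_c^\infty(\Omega)$,

$$f(u)=\tfrac12\mathcal A(u,u)-\int_\Omega bu,\qquad g(u)=\psi-u,\qquad b\in L^\infty(\Omega),\quad \psi\in W^{4,\infty}(\Omega),$$

and two further conditions hold. First, $\mathcal A$ is a bounded, symmetric, coercive form on $X$, and $\mathcal A(u,\phi)=\langle Au,\phi\rangle$ for $\phi\in C_c^\infty(\Omega)$, where $A$ is a fourth order elliptic operator with smooth coefficients. Second, $f'(u^*)=\mu$ on $X$ for a measure $\mu$ as above.

For such a problem $L(u)-L(u^*)=\frac12\mathcal A(u-u^*,u-u^*)$, so Assumption 1 holds with $s=2$. Moreover $Az=\mu+b-A\psi$. Assumption 2 follows by taking a local parametrix of $A$ for $\Psi$ and using interior regularity [13].

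The clamped plate corresponds to $X=H_0^2(\Omega)$ and $A=\Delta^2$. The control problem of minimizing $\frac12\|u-b\|_{L^2}^2+\frac\rho2\|\Delta u\|_{L^2}^2$ over states $u\ge\psi$ in a smooth domain corresponds to $X=H^2\cap H^1_0$ and $A=\rho\Delta^2+1$. For general $s$, both assumptions hold for $f(u)=\frac12\|u\|_s^2-\int bu$ on $H^s(R^n)$, with $b$ bounded and compactly supported, a smooth obstacle and a multiplier as above. There $\Psi=(1-\Delta)^{-s}$.

Define

$$\beta=\frac{2s}{2-v},\qquad T(x,r)=r^{2s-n}\mu(B(x,r)).$$

The condition $v\neq2-s$ means $\beta\ne2$. It is automatic when $s=2$ or $s\le1$.

**Theorem 1.1** *Suppose that Assumptions 1 and 2 hold and $v\ne2-s$. The following statements are equivalent.*

*(i) The order $v$ is exact.*

*(ii) There is $K$ such that, for all $x\in S$ and $0<r\le\bar r$,*

$$\mu(B(x,r))\le K\,T(x,r)^{v-1}\,\big|\{y\in B(x,2r):z(y)<T(x,r)\}\big|. \tag{1.1}$$

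*(iii) There is $N$ such that, for all $x\in S$ and $0<r\le\bar r$,*

$$T(x,r)^{2-v}\le Nr^{2s}. \tag{1.2}$$

*In addition, if $\beta>2$, in which case (1.2) implies $z\in C^2(U)$, then for the same $x$ and $r$*

$$T(x,r)^{3-2v}\,\Delta z(x)\le Nr^{4s-2}\ \ \text{ if } v\le\tfrac12,\qquad \Delta z(x)=0\ \ \text{ if } v>\tfrac12. \tag{1.3}$$

The proof needs two lemmas and some notation. Put $\theta=1/(3-2v)$. A *gauge* is a function

$$\tau(x,r)=r^\beta\big(1+a(x)r^{2-\beta}\big)^{-\theta},\qquad x\in R^n,\ r>0,$$

of one of two kinds.

- First kind: $a\equiv0$. We put $\gamma=\beta$.
- Second kind: $\beta>2$, $v\le\frac12$, and $a\ge0$ is bounded and Hölder continuous on $R^n$ with exponent $\beta-2$. Here $s>1$ and $\beta\le8/3$. We put $\gamma=\beta+\theta(\beta-2)=(4s-2)\theta$.

In both cases $\beta\le\gamma<2s\le4$. Directly from the definition,

$$\lambda^\beta\le\frac{\tau(x,\lambda r)}{\tau(x,r)}\le\lambda^\gamma\quad(\lambda\ge1),\qquad cr^\gamma\le\tau(x,r)\le r^\beta\quad(r\le1). \tag{1.4}$$

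For the second kind, the Hölder continuity of $a$ gives

$$1+a(x)r^{2-\beta}\le\big(1+a(y)r^{2-\beta}\big)\big(1+C(|x-y|/r)^{\beta-2}\big).$$

Hence, for both kinds,

$$\tau(y,r)\le C(1+|x-y|/r)\,\tau(x,r). \tag{1.5}$$

We call a gauge *admissible* if $T\le C\tau$ on $S\times(0,\bar r]$. Thus (1.2) says that the gauge $r^\beta$ is admissible. For an admissible gauge,

$$\mu(B(x,r))\le Cr^{n-2s}\tau(x,r)\qquad\text{for all }x\in R^n,\ r\le1 .$$

Indeed, a ball of radius $r\le\bar r/2$ that meets $S$ lies in a ball of radius $2r$ centred on $S$. For larger $r$ we use the finiteness of $\mu$.

For integers $k\ge0$ write

$$r_k=2^{-k},\qquad \tau_k(x)=\tau(x,r_k),\qquad \omega_k(x)=r_k^{-n}(1+|x|/r_k)^{-n-2}.$$

Tiling $R^n$ by cubes of diameter $r_k$ and using (1.5), we obtain for all $x\in R^n$

$$\int\omega_k(x-y)\,d\mu(y)\le Cr_k^{-2s}\tau_k(x),\qquad \int\omega_k(x-y)\,\frac{d\mu(y)}{\tau_k(y)}\le Cr_k^{-2s}. \tag{1.6}$$

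Finally, let $\delta_h^2w(x)=w(x+h)+w(x-h)-2w(x)$, and let $I=\sum_{j\ge0}P_j$ be a smooth Littlewood-Paley decomposition.

The first lemma is a pointwise estimate of Schauder type.

**Lemma 1.1** *Suppose that Assumption 2 holds, $\beta\ne2$, and $\tau$ is an admissible gauge.*

*(a) The function $z$ is continuous in $U$ and vanishes on $S$. If $\beta>2$, then $z\in C^2(U)$, and $D^2z(x)$ is positive semidefinite of rank at most one for $x\in S$. If $2<\beta<3$, then $D^2z$ is locally Hölder continuous with exponent $\beta-2$.*

*(b) Put $Q_x(h)=h^TD^2z(x)h$ if $\beta>2$, and $Q_x=0$ if $\beta<2$. For $x\in S$, $k\ge k_0$ and $|h|\le r_k$,*

$$z(x+h)+z(x-h)\le Q_x(h)+C\tau_k(x).$$

**Proof** Let $z_j=\Psi P_j(\mu+\nu)$, so that $z=\zeta+\sum_jz_j$ in $U$. The kernel $K_j$ of $\Psi P_j$ satisfies the standard bound

$$|\partial_x^\alpha K_j(x,y)|\le C_\alpha2^{j(|\alpha|-2s)}\omega_j(x-y),$$

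see [14, Chapter VI, §4]. By (1.6) and $r_j^{2s}\le C\tau_j$,

$$|\partial^\alpha z_j(x)|\le C2^{j|\alpha|}\tau_j(x)\le C2^{j(|\alpha|-\beta)},\qquad|\alpha|\le4. \tag{1.7}$$

Summing over $j$ gives the regularity asserted in (a). By mollification, $\int z\,d\mu=\langle\mu,z\rangle=0$. Since $z\ge0$, it vanishes on $S$. If $\beta>2$, it follows that $\nabla z=0$ and $D^2z\succeq0$ on $S$.

Suppose that $D^2z(x)$ has rank at least two at some $x\in S$. By the implicit function theorem applied to two directional derivatives of $z$, the set $S$ lies near $x$ in a $C^1$ manifold of dimension $n-2$. Hence a fixed neighbourhood of $x$ in $S$ is covered by $O(r^{2-n})$ balls of radius $r$. Its mass is $O(r^{2-2s+\beta})$, which tends to zero with $r$. This contradicts $x\in S$, and (a) is proved.

For (b), note that $z(x+h)+z(x-h)=\delta_h^2z(x)$. Let $\beta>2$. By (1.4), (1.5) and (1.7),

$$|\delta_h^2z_j(x)-h^TD^2z_j(x)h|\le
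\begin{cases}C\,2^{-(4-\gamma)(k-j)}\,\tau_k(x),&j\le k,\\ C\,2^{-(\beta-2)(j-k)}\,\tau_k(x),&j>k.\end{cases}$$

For $j\le k$ we used Taylor's formula with a fourth order remainder. For $j>k$ we estimated each term separately. The function $\zeta$ contributes $O(r_k^4)\le C\tau_k(x)$, and summation gives (b).

If $\beta<2$, then $\tau_k=r_k^\beta$ and $|\delta_h^2z_j(x)|\le C\min\{1,4^{j-k}\}2^{-j\beta}$. These bounds sum to at most $Cr_k^\beta$, and $\zeta$ contributes $O(r_k^2)$. $\square$

The second lemma is the one-sided trace inequality on which the theorem rests.

**Lemma 1.2** *Let $\tau$ be an admissible gauge, and let $z\ge0$ be continuous in $U$. Suppose that for every $x\in S$ there is a unit vector $e_x$ such that*

$$z(x+h)+z(x-h)\le a(x)(e_x\cdot h)^2+C\tau_k(x)\qquad(k\ge k_0,\ |h|\le r_k). \tag{1.8}$$

*Then for every $\eta>0$ there is $q>0$ such that*

$$\langle\mu,w\rangle\le\eta\|w\|_s^2+q\int_U((w-z)^+)^v\,dx\qquad\text{for all }w\in H^s(R^n). \tag{1.9}$$

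**Proof** Both sides of (1.9) are continuous on $H^s(R^n)$, because $U$ is bounded. So we may assume $w\in C_c^\infty(R^n)$. Put $V=(w-z)^+$ in $U$ and $V=0$ elsewhere.

*Step 1. Slabs with small slack.* For $x\in S$ and $k\ge k_0$, let

$$d=\tau_k(x)^{2-v}r_k^{1-2s}=r_k\big(1+a(x)r_k^{2-\beta}\big)^{-(1+\theta)/2}.$$

The two expressions agree because $\beta(2-v)=2s$ and $\theta(2-v)=(1+\theta)/2$. Thus $d\le r_k$ and $a(x)d^2\le\tau_k(x)$. Define

$$E=E_k(x)=\{h:\ |h|\le r_k,\ |e_x\cdot h|\le d\}.$$

Then $E=-E$, and

$$|E|\ge cr_k^{n-1}d=c\,\tau_k(x)^{2-v}r_k^{n-2s},\qquad z(x+h)+z(x-h)\le C_1\tau_k(x)\quad(h\in E). \tag{1.10}$$

For a gauge of the first kind, $E$ is a ball, and we put $\kappa=0$. For the second kind we put $\kappa=1$. In both cases $s>\kappa/2$.

*Step 2. Second differences along the slabs.* Let

$$w_j=P_jw,\qquad b_j=2^{js}\|w_j\|_{L^2},\qquad m_{j,k}=(\omega_k*|w_j|^2)^{1/2},$$

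so that $\sum_jb_j^2\le C\|w\|_s^2$. Define

$$R_k=\sum_{j\ge0}\min\{1,4^{j-k}\}\,m_{j,j}+\sum_{j>k}2^{\kappa(j-k)/2}\,m_{j,k}.$$

We claim that $|w|\le CR_0$ and

$$\frac1{|E|}\int_E|\delta_h^2w(x)|^2\,dh\le CR_k(x)^2. \tag{1.11}$$

The function $w_j$ is reproduced by convolution with a Schwartz function at scale $r_j$. By the Cauchy-Schwarz inequality,

$$|\partial^\alpha w_j(y)|\le C2^{j|\alpha|}m_{j,j}(x)\qquad(|y-x|\le r_j,\ |\alpha|\le2).$$

This gives $|w|\le CR_0$. It also gives $|\delta_h^2w_j(x)|\le C4^{j-k}m_{j,j}(x)$ for $j\le k$ and $h\in E$.

For $j>k$ we use

$$\frac1{|E|}\int_E\omega_j(y+h)\,dh\le C2^{\kappa(j-k)}\omega_k(y). \tag{1.12}$$

If $|y|>2r_k$, the integrand is at most $C\omega_k(y)$. If $|y|\le2r_k$ and $\kappa=0$, the left side is at most $C/|E|\le Cr_k^{-n}$. If $|y|\le2r_k$ and $\kappa=1$, we use that the integral of $\omega_j$ over any hyperplane is at most $C/r_j$. The left side is then at most $Cd/(r_j|E|)\le C2^{j-k}r_k^{-n}$. This proves (1.12).

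Since $|w_j|^2\le C\omega_j*|w_j|^2$, it follows that the mean of $|w_j(x\pm h)|^2$ over $E$ is at most $C2^{\kappa(j-k)}m_{j,k}(x)^2$. Together with $|w_j(x)|\le Cm_{j,j}(x)$ and the triangle inequality in $L^2(E)$, this proves (1.11).

*Step 3. Summation over scales.* By Fubini's theorem and (1.6),

$$\int m_{j,k}^2\,\frac{d\mu}{\tau_k}\le C2^{2s(k-j)}b_j^2 .$$

By (1.4), $\tau_j/\tau_k\le2^{\gamma(k-j)}$ for $j\le k$, and $\tau_j/\tau_k\le2^{-\beta(j-k)}$ for $j>k$. Therefore

$$\Big(\int R_k^2\,\frac{d\mu}{\tau_k}\Big)^{1/2}\le C\sum_{j\le k}2^{-(2-\gamma/2)(k-j)}b_j+C\sum_{j>k}\big(2^{-\beta(j-k)/2}+2^{-(s-\kappa/2)(j-k)}\big)b_j .$$

The numbers $2-\gamma/2$, $\beta/2$ and $s-\kappa/2$ are positive. Young's inequality for sequences gives

$$\sum_{k\ge0}\int R_k^2\,\frac{d\mu}{\tau_k}\le C\|w\|_s^2. \tag{1.13}$$

*Step 4. A pointwise alternative.* By (1.5) there is $c_1>0$ with $c_1\tau_k(y)\le\tau_k(x)\le\tau_k(y)/c_1$ whenever $|x-y|\le r_k$. Put

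$$Y_k=\tau_k^v\,\mathbf 1_{\{V>c_1\tau_k\}}.$$

By (1.4), $\tau_k(y)$ decreases geometrically in $k$. Hence

$$\sum_kY_k\le CV^v. \tag{1.14}$$

Let $\Lambda\ge C_1+2$. We show that, for $x\in S$ and with $C$ independent of $\Lambda$,

$$w(x)\le\frac C\Lambda\sum_{k\ge0}\frac{R_k(x)^2}{\tau_k(x)}+C\Lambda\sum_{k\ge k_0}\frac{r_k^{2s}\,(\omega_k*Y_k)(x)}{\tau_k(x)}. \tag{1.15}$$

We may assume $w(x)>0$. Let $k\ge k_0$ be the least index with $w(x)\ge\Lambda\tau_k(x)$, and write $t=\tau_k(x)$. Then $w(x)\le w(x)^2/(\Lambda t)$.

If $k=k_0$, then $t\ge c\tau_0(x)$, and (1.15) follows from $|w|\le CR_0$.

Let $k>k_0$. By minimality and (1.4), $w(x)\le16\Lambda t$. Consider

$$F=\{h\in E:\ V(x+h)>t\}.$$

If $|F|\ge|E|/4$, then (1.10) gives

$$w(x)\le64\Lambda t\,\frac{|F|}{|E|}\le C\Lambda\,\frac{r_k^{2s-n}}{t}\,t^v|F|\le C\Lambda\,\frac{r_k^{2s}}{t}\,(\omega_k*Y_k)(x).$$

If $|F|<|E|/4$, then the set $E\setminus(F\cup(-F))$ has measure at least $|E|/2$. For $h$ in this set,

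$$w(x+h)+w(x-h)\le z(x+h)+z(x-h)+2t\le(C_1+2)t\le w(x).$$

So $|\delta_h^2w(x)|\ge w(x)$ on this set. By (1.11), $w(x)^2\le CR_k(x)^2$, and hence $w(x)\le CR_k(x)^2/(\Lambda t)$. This proves (1.15).

Now integrate (1.15) against $\mu$. We apply (1.13) to the first sum, and (1.6) and (1.14) to the second. The result is

$$\int w\,d\mu\le\frac C\Lambda\|w\|_s^2+C\Lambda\int_UV^v\,dx .$$

For large $\Lambda$ this is (1.9). $\square$

**Proof of Theorem 1.1** *(i) implies (ii).* Fix a smooth function $\phi_0$ with $0\le\phi_0\le1$, equal to $1$ on $B(0,1)$ and supported in $B(0,2)$. Let $x\in S$, $r\le\bar r$, $B=B(x,r)$ and $T=T(x,r)$. Put $\phi_r=\phi_0((\cdot-x)/r)$. Then $\|\phi_r\|_s^2\le Cr^{n-2s}$, and $\mu(B)\le\langle\mu,\phi_r\rangle\le Cr^{n/2-s}$.

For $\phi=\sigma T\phi_r$ with $0<\sigma\le1$, we get

$$\|\phi\|_s^2\le C\sigma^2T\mu(B)\le C\sigma^2 .$$

Fix $\sigma$ small, independently of $x$ and $r$. Assumption 1(b) provides $u\in X$ with $g(u)=\phi-z$ and

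$$f(u)-f(u^*)\le C_0\|\phi\|_s^2-\langle\mu,\phi\rangle\le-\tfrac\sigma2T\mu(B).$$

On the other hand,

$$\int_\Omega(g(u)^+)^v\,dx\le T^v\,|\{z<T\}\cap B(x,2r)| .$$

Thus $\varphi_{q,v}(u)\ge f(u^*)$ implies (1.1) with $K=2q/\sigma$.

*(ii) implies (iii).* Since $\mu(B)=Tr^{n-2s}$, condition (1.1) reads

$$T^{2-v}r^{n-2s}\le K\,|\{z<T\}\cap B(x,2r)|. \tag{1.16}$$

Bounding the right side by $Cr^n$ gives (1.2). So Lemma 1.1 applies with the gauge $r^\beta$.

Let $\beta>2$, and let $x\in S$ satisfy $p=\Delta z(x)>0$. By Lemma 1.1(a) there is a unit vector $e$ with $\partial_e^2z(x)=p$. Suppose that $\partial_e^2z\ge p/2$ on a ball $B(x',2r)$, where $x'\in S$ and $r\le\bar r$. Write $T'=T(x',r)$.

Since $z\ge0$, each line parallel to $e$ meets $\{z<T'\}\cap B(x',2r)$ in an interval of length at most $4(T'/p)^{1/2}$. This set therefore has measure at most $Cr^{n-1}(T'/p)^{1/2}$. By (1.16),

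$$T(x',r)^{3-2v}\,p\le Cr^{4s-2}. \tag{1.17}$$

Suppose $v\le\frac12$. Then $\beta<3$, and $D^2z$ is Hölder continuous. Hence (1.17) holds with $x'=x$ whenever $r^{\beta-2}\le c_2p$, for a fixed small $c_2$. If instead $r^{\beta-2}>c_2p$, then (1.2) gives

$$T(x,r)^{3-2v}p\le Cr^{\beta(3-2v)+\beta-2}=Cr^{4s-2}.$$

This proves (1.3) for $v\le\frac12$.

Suppose $v>\frac12$. By continuity of $D^2z$, (1.17) holds for all $x'\in S$ near $x$ and all small $r$. It gives $\mu(B(x',r))=O(r^{n-2s+(4s-2)\theta})$. The exponent exceeds $n-1$, because $\theta>\frac12$ and $s>1$. But near $x$ the set $S$ lies in the $C^1$ hypersurface $\{\partial_ez=0\}$. Covering by $O(r^{1-n})$ balls shows that $\mu$ vanishes near $x$, a contradiction. Hence $\Delta z=0$ on $S$.

*(iii) implies (i).* If $\beta<2$ or $v>\frac12$, take the gauge $r^\beta$. It is admissible by (1.2). We have $Q_x=0$ on $S$, either by definition or by (1.3) and $D^2z\succeq0$. So Lemma 1.1(b) gives (1.8).

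If $\beta>2$ and $v\le\frac12$, take $a=\chi_1|\Delta z|$, where $0\le\chi_1\in C_c^\infty(U)$ equals $1$ on $S$. By Lemma 1.1(a), applied with the gauge $r^\beta$, this defines a gauge of the second kind. By (1.2) and (1.3), on $S$ we have

$$T(x,r)\le Cr^\beta\min\{1,(a(x)r^{2-\beta})^{-\theta}\}\le C\tau(x,r),$$

so it is admissible. Since $D^2z(x)$ has rank at most one, $Q_x(h)=a(x)(e_x\c\cdot h)^2$ for some unit vector $e_x$. Lemma 1.1(b), now with the new gauge, gives (1.8).

In either case, apply Lemma 1.2 with $\eta=c_0$ to $w=\chi(g(u)-g(u^*))$, where $u\in X$ is arbitrary. On $U$ we have $w-z=g(u)$. By Assumption 1(a),

$$f(u)-f(u^*)=L(u)-L(u^*)-\langle\mu,w\rangle\ge-q\int_U(g(u)^+)^v\,dx .$$

Hence $\varphi_{q,v}(u)\ge\varphi_{q,v}(u^*)$. $\square$

**Remark** The proof that (i) implies (ii) also works for $v=1$, and then gives $\mu(B(x,r))\le Cr^n$. So under Assumption 1 the $l_1$ penalty function can be exact only if $\mu$ has a bounded density.

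For fourth order problems, Theorem 1.1 ties exactness to the regularity of the solution.

**Corollary 1.1** *Let [P] be a fourth order problem.*

*(a) If an order $v<\frac23$ is exact, then $u^*\in C^{2,\alpha}$ near $S$ with $\alpha=\frac{2v}{2-v}$.*

*(b) If $u^*\in C^{2,\alpha}$ near $S$ with $0<\alpha\le1$, then every order $v\le\frac{3\alpha}{4+2\alpha}$ is exact. If also $\Delta u^*=\Delta\psi$ on $S$, then every order $v\le\frac{2\alpha}{2+\alpha}$ is exact.*

*(c) Some order in $(0,1)$ is exact if and only if $u^*\in C^{2,\alpha}$ near $S$ for some $\alpha>0$.*

**Proof** Part (a) follows from (1.2) and Lemma 1.1(a), since $\beta-2=2v/(2-v)$.

For (b), let $\pi$ be the second order Taylor polynomial of $z$ at $x\in S$. With $\phi_r$ as above and $r$ small,

$$\mu(B(x,r))\le\int(z-\pi)\,A^*\phi_r+\int(A\pi-b+A\psi)\,\phi_r\le Cr^{n-2+\alpha}.$$

Thus $T(x,r)\le Cr^{2+\alpha}$. So (1.2) holds when $(2+\alpha)(2-v)\ge4$. Condition (1.3) holds when $(2+\alpha)(3-2v)\ge6$, which forces $v\le\frac12$, and also when $\Delta z=0$ on $S$. This gives the stated ranges.

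For (c), note that (1.2) for one order implies (1.2) for all smaller orders. Then apply Lemma 1.1(a) and part (b). $\square$

## 2 A smoothing method with a fixed penalty parameter

The algorithm in [6] increases $q$ geometrically while it decreases the smoothing parameter. We now show that, for strongly convex problems, (1.1) is what permits $q$ to stay fixed. The smoothed problems are nonconvex in general, but approximate stationary points suffice.

**Assumption 3** *$X$ is a Hilbert space, $f$ is continuously differentiable and strongly convex with modulus $\sigma>0$, and $g$ is a continuous affine map into $L^2(\Omega)$.*

Every fourth order problem satisfies this assumption. For $\varepsilon>0$, let $p_\varepsilon\in C^1(R)$ have a bounded derivative, vanish on $(-\infty,0]$, and satisfy

$$p_\varepsilon'(t)\ge0,\qquad p_\varepsilon(t)\le t^v,\qquad tp_\varepsilon'(t)\ge vt^v-\varepsilon^v\qquad(t>0). \tag{2.1}$$

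Direct differentiation shows that $p_\varepsilon(t)=((t^+)^2+\varepsilon^2)^{v/2}-\varepsilon^v$ qualifies for every $v\in(0,1)$. The function (1.4) of [6] qualifies for $v\ge\frac12$. Put

$$\varphi_{q,\varepsilon,v}(u)=f(u)+q\int_\Omega p_\varepsilon(g(u))\,dx .$$

**Algorithm 2.1**

**Step 1** Choose $q>0$, $\varepsilon_0>0$ and $0<\eta<1$. Set $k=0$.

**Step 2** Find any $u_k\in X$ with $\|\varphi_{q,\varepsilon_k,v}'(u_k)\|\le\varepsilon_k^{v/2}$.

**Step 3** Set $\varepsilon_{k+1}=\eta\varepsilon_k$, increase $k$ by one, and return to Step 2.

The point in Step 2 exists by Ekeland's principle, since $\varphi_{q,\varepsilon,v}$ is continuous, differentiable and bounded below.

**Theorem 2.1** *Suppose that Assumptions 1-3 hold and $v\ne2-s$.*

*(a) Suppose that (1.1) holds, and let $q^*$ be such that $u^*$ minimizes $\varphi_{q^*,v}$. Let $q\ge q^*/v$. Let $Y$ be a closed subspace of $X$ and $\bar u\in Y$ a feasible point. If $u\in Y$ satisfies $|\varphi_{q,\varepsilon,v}'(u)h|\le\delta\|h\|$ for all $h\in Y$, then*

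$$\frac\sigma4\|u-\bar u\|^2+(qv-q^*)\int_\Omega(g(u)^+)^v\,dx\le f(\bar u)-f(u^*)+q|\Omega|\varepsilon^v+\frac{\delta^2}\sigma. \tag{2.2}$$

*In particular, Algorithm 2.1 with this $q$ gives $\|u_k-u^*\|\le C\eta^{kv/2}$.*

*(b) Suppose that (1.1) fails for every $K$. Let $\{q_k\}$ be a bounded positive sequence and $\varepsilon_k>0$. Then no sequence with $\varphi_{q_k,\varepsilon_k,v}(u_k)-\inf\varphi_{q_k,\varepsilon_k,v}\to0$ converges to $u^*$.*

**Proof** (a) The number $q^*$ exists by Theorem 1.1. We test the derivative in the direction $u-\bar u$, as is usual for star-convex functions and their relatives [15]. Write $J=\int_\Omega(g(u)^+)^v\,dx$. By strong convexity, $g(\bar u)\le0$ and (2.1),

$$\begin{aligned}\delta\|u-\bar u\|&\ge f'(u)(u-\bar u)+q\int_\Omega p_\varepsilon'(g(u))\,(g(u)-g(\bar u))\,dx\\&\ge f(u)-f(\bar u)+\frac\sigma2\|u-\bar u\|^2+qvJ-q|\Omega|\varepsilon^v .\end{aligned}$$

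Exactness gives $f(u)\ge f(u^*)-q^*J$. Also $\delta\|u-\bar u\|\le\frac\sigma4\|u-\bar u\|^2+\delta^2/\sigma$. This proves (2.2). For the last assertion take $Y=X$ and $\bar u=u^*$.

(b) Let $\bar q=\sup q_k$. By Theorem 1.1 there is $\hat u$ with $\varphi_{\bar q,v}(\hat u)<f(u^*)$. Since $0\le p_\varepsilon(t)\le(t^+)^v$,

$$\limsup_kf(u_k)\le\limsup_k\varphi_{q_k,\varepsilon_k,v}(\hat u)\le\varphi_{\bar q,v}(\hat u)<f(u^*).$$

As $f$ is continuous, $u_k$ does not converge to $u^*$. $\square$

**Remark** In (2.2) the same $q$ serves for all subspaces $Y$. Thus the penalty parameter need not grow when a conforming discretization with exact integration is refined.

## 3 Examples

**Example 3.1** (*Four clamped plates*) Let $\Omega$ be the unit disc in $R^2$, and consider

$$\min\ \frac12\int_\Omega(\Delta u)^2-\int_\Omega bu,\qquad\text{s.t. }u\ge0,\quad u\in H_0^2(\Omega).$$

In polar coordinates $(\rho,\vartheta)$ with $|\vartheta|\le\pi$, put

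$$Z_1=|x_2|^3,\qquad Z_2=\rho^{5/2}\Big(5\cos\frac\vartheta2-\cos\frac{5\vartheta}2\Big)=4\rho^{5/2}\cos^3\frac\vartheta2\,\Big(5-4\cos^2\frac\vartheta2\Big).$$

Both functions are nonnegative. The second is the classical slit solution of the biharmonic obstacle problem, see [9,16].

The measure $\Delta^2Z_1$ has density $12$ with respect to length on the line $x_2=0$. The function $Z_2$ is biharmonic off the half-line $\{x_2=0,\ x_1\le0\}$. Near a point of this half-line with $x_1<0$, it is smooth up to the half-line from each side and equals $\frac52|x_1|^{-1/2}|x_2|^3+O(x_2^4)$. Hence $\Delta^2Z_2$ has density $30|x_1|^{-1/2}$ on the half-line. By homogeneity there is no further term at the origin.

Take $0\le\chi_0\in C_c^\infty(\Omega)$ equal to $1$ near the origin. For $i\in\{1,2\}$ and $\ell\in\{0,1\}$, set

$$u^*=\chi_0\,(Z_i+\ell x_2^2),\qquad\mu=\chi_0\,\Delta^2Z_i,\qquad b=\Delta^2u^*-\mu .$$

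The load $b$ is bounded, because the derivatives of $Z_i$ up to order three are bounded on the support of $\nabla\chi_0$. Also $u^*\ge0$, and $u^*$ vanishes on $S$. So this is a fourth order problem with solution $u^*$ and multiplier $\mu$. The multiplier is singular, so the $l_1$ penalty function is not exact.

On $S$ we have $\Delta z=2\ell\chi_0$. Moreover $T(x,r)\le Cr^{\lambda_i}$ and $T(0,r)\ge cr^{\lambda_i}$, with $\lambda_1=3$ and $\lambda_2=\frac52$. Thus (1.2) means $\lambda_i(2-v)\ge4$. Condition (1.3) is automatic for $\ell=0$, and means $\lambda_i(3-2v)\ge6$ for $\ell=1$. Theorem 1.1 gives Table 1.

**Table 1** Exact orders in Example 3.1

| Solution near the origin | Density of $\mu$ near the origin | The order $v$ is exact if and only if |
|---|---|---|
| $Z_1$ | $12$ | $v\le2/3$ |
| $Z_1+x_2^2$ | $12$ | $v\le1/2$ |
| $Z_2$ | $30\lvert x_1\rvert^{-1/2}$ | $v\le2/5$ |
| $Z_2+x_2^2$ | $30\lvert x_1\rvert^{-1/2}$ | $v\le3/10$ |

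Problems with the same multiplier can therefore have different exact orders. The last two rows are strongly convex problems for which the square root penalty fails and a smaller order succeeds. The table also shows that both bounds in Corollary 1.1(b) are attained for $\alpha=1$ and $\alpha=\frac12$.

**Example 3.2** (*The criterion fails for $s=4$*) Let $\Omega=(-1,1)$, and consider

$$\min\ \frac12\int_\Omega(u^{(4)})^2-\int_\Omega bu,\qquad\text{s.t. }u\ge0,\quad u\in H_0^4(\Omega).$$

Take $\chi_0\in C_c^\infty(\Omega)$ with $0\le\chi_0\le1$ and $\chi_0=1$ near $0$. Put

$$u^*=\chi_0|x|^7,\qquad\mu=M\delta_0,\qquad M=2\cdot7!,\qquad b=(u^*)^{(8)}-\mu,$$

where $\delta_0$ is the Dirac measure. Then $b$ is smooth, and Assumptions 1 and 2 hold with $s=4$. We have $T(0,r)=Mr^7$, and $z<T(0,r)$ on $B(0,2r)$. So (1.1) holds for all $v\le\frac67$.

Now let $u=u^*-\chi_0\,(t-c\sqrt t\,x^2)$. For a small fixed $c>0$ and all small $t>0$,

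$$f(u)-f(u^*)\le C(t^2+c^2t)-Mt\le-\tfrac12Mt .$$

The constraint is violated by at most $t$, and only where $|x|<c^{-1/2}t^{1/4}$. The penalty term is therefore $O(t^{v+1/4})$, and no order $v>\frac34$ is exact.

Thus Theorem 1.1 does not extend to all $s$. We leave open the characterization for $s>2$, the single order $v=2-s$ when $1<s<2$, and the case where the support of the multiplier reaches the boundary.

## References

[1] Zangwill W I. Non-linear programming via penalty functions [J]. *Management Science*, 1967, **13**: 344-358.

[2] Luo Z Q, Pang J S, Ralph D. Mathematical Programs with Equilibrium Constraints [M]. Cambridge: Cambridge University Press, 1996.

[3] Rubinov A M, Yang X Q, Bagirov A M. Penalty functions with a small penalty parameter [J]. *Optimization Methods and Software*, 2002, **17**: 931-964.

[4] Wu Z Y, Bai F S, Yang X Q, Zhang L S. An exact lower order penalty function and its smoothing in nonlinear programming [J]. *Optimization*, 2004, **53**: 51-68.

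[5] Meng Z Q, Dang C Y, Yang X Q. On the smoothing of the square-root exact penalty function for inequality constrained optimization [J]. *Computational Optimization and Applications*, 2006, **35**: 375-398.

[6] Lian S J. On the smoothing of the lower order exact penalty function for inequality constrained optimization [J]. *Operations Research Transactions*, 2012, **16**(2).

[7] Tran G, Schaeffer H, Feldman W M, Osher S J. An $L^1$ penalty method for general obstacle problems [J]. *SIAM Journal on Applied Mathematics*, 2015, **75**: 1424-1444.

[8] Casas E. Control of an elliptic problem with pointwise state constraints [J]. *SIAM Journal on Control and Optimization*, 1986, **24**: 1309-1318.

[9] Caffarelli L A, Friedman A. The obstacle problem for the biharmonic operator [J]. *Annali della Scuola Normale Superiore di Pisa (4)*, 1979, **6**: 151-184.

[10] Dolgopolik M V. Exact penalty functions for optimal control problems II: Exact penalization of terminal and pointwise state constraints [J]. *Optimal Control Applications and Methods*, 2020, **41**: 898-947.

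[11] Conn A R, Gould N I M. An exact penalty function for semi-infinite programming [J]. *Mathematical Programming*, 1987, **37**: 19-40.

[12] Maz'ya V G, Verbitsky I E. Infinitesimal form boundedness and Trudinger's subordination for the Schrödinger operator [J]. *Inventiones Mathematicae*, 2005, **162**: 81-136.

[13] Taylor M E. Pseudodifferential Operators [M]. Princeton: Princeton University Press, 1981.

[14] Stein E M. Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals [M]. Princeton: Princeton University Press, 1993.

[15] Hinder O, Sidford A, Sohoni N. Near-optimal methods for minimizing star-convex functions and beyond [C]. Proceedings of the 33rd Conference on Learning Theory, 2020.

[16] Aleksanyan G. Regularity of the free boundary in the biharmonic obstacle problem [J]. *Calculus of Variations and Partial Differential Equations*, 2019, **58**: 206.
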